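\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal stability of structure-preserving\\ non-linear PCA for matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MNPCA, the non-linear two-sided PCA of Virta and Artemiou, applies kernels to the rank-one terms of the singular value decomposition (SVD). Its covariance operator can be estimated at the root-$n$ rate from exact data. We show that uniform consistency is lost under arbitrarily small recording errors, and we determine how much can be recovered by replacing the SVD with any decomposition into $N$ rank-one terms of bounded total weight. Consider $p_1\times p_2$ matrices of bounded norm and of rank at most a fixed $r\geq 2$, with $\min\{p_1,p_2\}>2N$. The least worst-case error that remains as the sample grows and the recording errors vanish is $\exp\{-\Theta(N\log N)\}$ for odd or even Gaussian kernels and $\Theta(1/N)$ for odd or even Laplace kernels. Thus the rank affects only the constants. For decompositions that commute with orthogonal transformations, as the SVD does, the optimal errors are instead $\exp\{-\Theta(N^{1/(r-1)}\log N)\}$ and $\Theta(N^{-r/(2r-2)})$. From rank three on, the optimal rate therefore requires breaking the symmetry of the problem.
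\end{abstract}

\section{Introduction}

Matrix-valued data, such as images, are recorded with finite precision. It is therefore natural to ask whether the target of a dimension reduction method can still be estimated when each observation is slightly perturbed. In this work we study this question for MNPCA \cite{virta}, a non-linear version of (2D)$^2$PCA \cite{zhang}. Given kernels $\kappa_1,\kappa_2$, MNPCA represents a $p_1\times p_2$ matrix with the singular value decomposition (SVD) $X=\sum_{j=1}^r\sigma_ju_jv_j'$ by the operator
\begin{align*}
U(X)=\sum_{j=1}^r\sigma_j\{\kappa_1(\cdot,u_j)\otimes\kappa_2(\cdot,v_j)\}.
\end{align*}
Its left directions are the eigenfunctions of a covariance operator $H_1$ of $U(X)$. The main asymptotic result of \cite{virta} is that $H_1$ can be estimated at the root-$n$ rate when the singular values are almost surely simple.

The construction has two attractive features. (a) Linear kernels give back (2D)$^2$PCA. (b) An observation contributes only $r$ points to each kernel matrix, whereas the earlier kernel 2DPCA \cite{kong} uses all of its rows. However, when two singular values are close, a tiny perturbation can turn the singular vectors through a large angle. Linear kernels do not notice this, but non-linear ones do. Ties are excluded by an almost sure assumption in \cite{virta}, and likewise in \cite{lin}, where a similar feature map is used for sufficient dimension reduction. Such an assumption does not exclude near ties.

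Neither (a) nor (b) is specific to the SVD. Every way of writing $X$ as a sum of $N$ rank-one matrices has property (a) and contributes $N$ points per observation. One may thus hope to obtain a stable method by a better choice of decomposition. We determine how far this idea can go. Our criterion is the \emph{floor} of a decomposition, the minimax error in estimating its operator $H_1$ that remains when $n\to\infty$ and the recording errors tend to zero.

We consider odd or even Gaussian and Laplace kernels, a fixed rank bound $r\geq2$, matrices of bounded norm and decompositions of bounded total weight. Our contributions are the following. (i) If $\min\{p_1,p_2\}>2N$, every decomposition has a positive floor, which we bound from below. (ii) We construct a decomposition that attains the bound up to constants, and coincides with the SVD away from ties. (iii) We find the optimal floor among decompositions that commute with orthogonal transformations. (iv) We show that the latter rate applies to all decompositions if the size of the errors is fixed and the dimensions are large enough. The optimal floors are:
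\begin{center}
\begin{tabular}{lcc}
Decompositions & Gaussian kernels & Laplace kernels\\ \hline
All, $\min\{p_1,p_2\}>2N$ & $\exp\{-\Theta(N\log N)\}$ & $\Theta(N^{-1})$\\
Equivariant & $\exp\{-\Theta(N^{1/(r-1)}\log N)\}$ & $\Theta(N^{-r/(2r-2)})$
\end{tabular}
\end{center}
The second row is the error of $N$-point integration on $\mathbb{S}^{r-1}$, the sphere in which singular vectors can turn at an $r$-fold tie. The first row is the error of integration on a circle, whatever the rank. We are not aware of earlier lower bounds for MNPCA or its variants.

Our proofs borrow from several sources. The Euler class argument in (i) goes back to Gromov and Milman \cite{milman}, and we follow the version of Burago, Ivanov and Tabachnikov \cite[Section~4]{bit}. The latter authors also used group actions without fixed points to produce continuous families of non-round convex bodies over Grassmannians. Our Lemma~\ref{lem:split} iterates their idea with the help of a theorem of Oliver \cite{oliver}. They suggested, moreover, that a bound on the modulus of continuity might rule out such constructions. For our problem this is what happens in (iv), by concentration of measure \cite{gm}. Test functions vanishing at the nodes and stratified sampling are standard tools in spherical integration \cite{hesse,bssw}, and the rank inequality in the proof of Lemma~\ref{lem:poly} is related to one of Vyb\'iral \cite{vybiral}.

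Finally, unavoidable discontinuities have been studied from other viewpoints. Dubins and Schwarz \cite{dubins} measured the jumps forced by the Borsuk--Ulam theorem. Continuous choices of finitely supported measures appear as weighted frames in equivariant learning \cite{dym} and as analog sectional category in topology \cite{knudsen}. These two works count the atoms needed for exact continuity. Here we ask for the size of the error that is forced when there are too few.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:rules} defines the estimation problem. The general lower bound is given in Section~\ref{sec:lower} and the matching construction in Section~\ref{sec:upper}. Section~\ref{sec:equi} treats equivariance and high dimensions, and Section~\ref{sec:discussion} discusses what remains open. The proofs are in the Appendix.

\section{Notation and definitions}\label{sec:notation}

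Fix $r\geq2$ and let $p:=\min\{p_1,p_2\}\geq r$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|$ for all Hilbert space norms, including the Frobenius and Hilbert--Schmidt norms. Let $\mathcal{M}$ be the set of $p_1\times p_2$ matrices $X$ of rank at most $r$ with $\|X\|_2\leq1$. Let $\mathcal{M}^\circ$ be its dense subset of matrices whose non-zero singular values are simple. The orthogonal projection onto a subspace $L$ is $P_L$, and the total variation norm of a signed measure $\nu$ is $|\nu|$.

The following assumption is in force throughout.

\begin{assumption}\label{assu:kernel}
For some $\alpha\in\{1,2\}$, $q\in\{0,1\}$ and $\gamma_1,\gamma_2>0$,
\begin{align*}
\kappa_i(x,y)=\exp(-\gamma_i\|x-y\|^\alpha)+(-1)^q\exp(-\gamma_i\|x+y\|^\alpha),\quad i=1,2.
\end{align*}
\end{assumption}

These are the even ($q=0$) and odd ($q=1$) kernels induced by the Gaussian ($\alpha=2$) and Laplace ($\alpha=1$) kernels. The Gaussian ones are those used in the examples of \cite{virta}. Let $\mathcal{H}_i$ be the reproducing kernel Hilbert space of $\kappa_i$ and put $\phi_i(u):=\kappa_i(\cdot,u)$.

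For unit vectors we have $\kappa_i(x,y)=h_i(x'y)$, where $h_i(t)=\sum_l a_{il}t^l$ and the sum is over $l\equiv q \pmod 2$. The coefficients are positive and do not depend on the dimension. Indeed, $a_{il}=2e^{-2\gamma_i}(2\gamma_i)^l/l!$ in the Gaussian case, and the Laplace case follows from
\begin{align}\label{eq:mixture}
e^{-\gamma x}=\frac{2\gamma}{\sqrt\pi}\int_0^\infty e^{-\gamma^2\tau^2}e^{-x^2/(4\tau^2)}\,d\tau,\quad x\geq0.
\end{align}
Hence $u\mapsto(a_{il}^{1/2}u^{\otimes l})_l$ is a feature map on the sphere. It follows that, for unit vectors $x_1,\ldots,x_l$ with $l\equiv q\pmod 2$, there is an $f\in\mathcal{H}_i$ with
\begin{align}\label{eq:monomial}
f(u)=(x_1'u)\cdots(x_l'u)\ \mbox{ on }\mathbb{S}^{p_i-1},\qquad\|f\|\leq a_{il}^{-1/2}.
\end{align}

Our rates are expressed through the decreasing functions
\begin{align*}
e_d(t):=\begin{cases}(1+t)^{-t^{1/d}}&\mbox{for Gaussian kernels},\\
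(1+t)^{-(d+1)/(2d)}&\mbox{for Laplace kernels},\end{cases}\qquad t>0.
\end{align*}
The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $r$, on the parameters in Assumption~\ref{assu:kernel} and on the constant $B$ introduced below. In particular, they do not depend on $p_1,p_2,N$ or $n$.

\section{Decomposition rules}\label{sec:rules}

Fix $B\geq r$ and let $N\geq r$. An \emph{$N$-term rule} assigns to each $X\in\mathcal{M}$ an unordered list of at most $N$ matrices $w_ju_jv_j'$, with $w_j>0$ and unit vectors $u_j,v_j$, such that
\begin{align*}
X=\sum_jw_ju_jv_j'\quad\mbox{and}\quad\sum_jw_j\leq B\|X\|_2.
\end{align*}
The vectors need not be orthogonal, nor lie in the column and row spaces of $X$. The rule represents $X$ by
\begin{align*}
U(X):=\sum_jw_j\{\phi_1(u_j)\otimes\phi_2(v_j)\},
\end{align*}
which we require to be Borel measurable. This operator does not depend on the joint signs of the pairs $(u_j,v_j)$, and $\|U(X)\|\leq2B\|X\|_2$. For a random $X$ we define, as in \cite{virta},
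\begin{align*}
H_1:=\mathrm{E}(UU^*)-\mathrm{E}(U)\mathrm{E}(U)^*.
\end{align*}
The right-hand operator $H_2$ is covered by transposition.

A rule is \emph{equivariant} if, for all $X\in\mathcal{M}^\circ$ and orthogonal $O_1,O_2$, the terms of $O_1XO_2'$ are $w_j(O_1u_j)(O_2v_j)'$. The SVD, with any Borel choice at ties, is an equivariant $r$-term rule, and it gives MNPCA.

Let now $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, of which only the $Y_i$ are observed. For $\delta\in(0,1/2]$ we make the following assumption.

\begin{assumption}\label{assu:data}
The rank of $X$ is almost surely constant and, almost surely, $X\in\mathcal{M}^\circ$ and $\|Y-X\|_2\leq\delta$.
\end{assumption}

The constant rank may take any value up to $r$. Every such $X$ satisfies the conditions of \cite[Theorem~1]{virta}. For a given rule, its minimax risk is
\begin{align*}
R_n(\delta):=\inf_{\hat H}\,\sup\,\mathrm{E}\|\hat H(Y_1,\ldots,Y_n)-H_1\|,
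\end{align*}
where the infimum is over all estimators and the supremum is over all distributions satisfying Assumption~\ref{assu:data}. Each rule is thus judged by its own target. The \emph{floor} of the rule is $\inf_{n,\delta}R_n(\delta)$, which by monotonicity is also the limit as $n\to\infty$ and $\delta\to0$.

The risk is controlled by two moduli of continuity. Denoting $G:=UU^*$, let
\begin{align*}
\omega(\delta)&:=\sup\{\|G(X)-G(\tilde X)\|:X,\tilde X\in\mathcal{M}^\circ,\ \|X-\tilde X\|_2\leq\delta\},\\
\Omega(\delta)&:=\sup\{\|U(X)-U(\tilde X)\|:X,\tilde X\in\mathcal{M},\ \|X-\tilde X\|_2\leq\delta\}.
\end{align*}

\begin{lemma}\label{lem:risk}
Every rule satisfies
\begin{align*}
c\{n^{-1/2}+\omega(\delta)\}\leq R_n(\delta)\leq C\{n^{-1/2}+\Omega(3\delta)\}.
\end{align*}
\end{lemma}

\section{Lower bound}\label{sec:lower}

Our first result shows that no rule with substantially fewer terms than rows and columns is stable.

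\begin{theorem}\label{theo:lower}
Let $p\geq2N+1$. Then every $N$-term rule satisfies, for all $n\geq1$ and $\delta\in(0,1/2]$,
\begin{align*}
R_n(\delta)\geq c\{n^{-1/2}+e_1(CN)\}.
\end{align*}
\end{theorem}

The obstruction comes from matrices close to rank-two projections. If $G$ were continuous, then for some plane the first $2N-1$ even harmonics of a weighted angular distribution of the $u_j$ would vanish, while its mass would not. This is impossible with $N$ points. The proof makes both steps quantitative with constants free of the dimension.

The bound is not an artifact of adversarial errors. It also holds when $Y-X$ is independent of $X$ and has independent centered normal entries of any positive variance; see the end of its proof.

\section{Optimal rules}\label{sec:upper}

Since Theorem~\ref{theo:lower} uses only two-fold ties, one might expect it to be far from sharp when $r\geq3$. We next show that it is sharp for every $r$.

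Put $\sigma_{r+1}:=0$ and, whenever $\sigma_k>\sigma_{k+1}$, let $W_k:=\sum_{j\leq k}u_jv_j'$ be formed from the first $k$ singular pairs of $X$. Denote its column space by $E_k$. Then
\begin{align}\label{eq:layers}
X=\sum_{k=1}^r(\sigma_k-\sigma_{k+1})W_k,
\end{align}
and $W_k,E_k$ are continuous wherever their coefficient is positive. The key step is to split $E_k$ continuously into a bounded number of pieces of dimension at most two.

\begin{lemma}\label{lem:split}
For every $k\geq1$ there is an integer $K_k$ with the following property. For every $p_1\geq k$, one can assign to each $k$-dimensional subspace $E\subset\mathbb{R}^{p_1}$ a non-negative measure $\nu_E$, supported on at most $K_k$ lines and planes $L\subset E$, such that $E\mapsto\nu_E$ is weakly continuous and
\begin{align*}
\sum_L\nu_E(L)P_L=P_E.
\end{align*}
\end{lemma}

Let $\mu_L$ be a finitely supported probability measure on the unit sphere of $L$ with $\dim(L)\int uu'\,d\mu_L=P_L$. Substituting in \eqref{eq:layers} gives the rank-one decomposition
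\begin{align}\label{eq:rule}
X=\sum_{k=1}^r(\sigma_k-\sigma_{k+1})\sum_L\nu_{E_k}(L)\dim(L)\int u(W_k'u)'\,d\mu_L(u).
\end{align}
Its total weight is $\|X\|_*$, the same as for the SVD. The measures $\mu_L$ are the only source of discontinuity, and each of them approximates the uniform distribution on a circle or equals it on a pair of points.

\begin{theorem}\label{theo:upper}
For every $N\geq r$ and $\eta>0$ there are an $N$-term rule and a $\delta_0>0$ such that, for all $n\geq1$ and $\delta\leq\delta_0$,
\begin{align*}
R_n(\delta)\leq C\{n^{-1/2}+e_1(cN)\}.
\end{align*}
The rule is the SVD for all $X$ with $\min_{k<r}(\sigma_k-\sigma_{k+1})\geq\eta$. The number $\delta_0$ may depend on $N,\eta,p_1,p_2$, but $c$ and $C$ do not.
\end{theorem}

\section{Equivariance and high dimensions}\label{sec:equi}

The rule of Theorem~\ref{theo:upper} depends on the choice of coordinates, and its tolerance $\delta_0$ depends on the dimensions. For $r\geq3$ and large $N$, both features are necessary.

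\begin{theorem}\label{theo:equi}
Let $N\geq r$ and $\delta\in(0,1/2]$.
\begin{itemize}
\item[a)] If an $N$-term rule is equivariant, or if it is arbitrary and $p\geq CN(\delta^{-2}+N^{2/(r-1)})$, then, for all $n\geq1$,
\begin{align*}
R_n(\delta)\geq c\{n^{-1/2}+e_{r-1}(CN)\}.
\end{align*}
\item[b)] Theorem~\ref{theo:upper} holds with $e_{r-1}$ in place of $e_1$ for an equivariant rule, with a $\delta_0$ that does not depend on $p_1,p_2$.
\end{itemize}
\end{theorem}

Taking $N=r$ in part a) shows that MNPCA itself has a floor of at least $c$ whenever $p\geq r$. Hence no estimator of its operator $H_1$ is uniformly consistent under Assumption~\ref{assu:data}, however small $\delta$ is.

With $p$ terms the floor can be made zero. Combining this observation with the three theorems determines the cost of a prescribed accuracy in all dimensions.

\begin{corollary}\label{cor:terms}
Let $0<\varepsilon\leq c$ and $\ell_\varepsilon:=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Up to constant factors, the least $N$ for which some $N$-term rule has floor at most $\varepsilon$ is $\min\{p,\ell_\varepsilon\}$ for Gaussian kernels and $\min\{p,\varepsilon^{-1}\}$ for Laplace kernels. Among equivariant rules it is $\ell_\varepsilon^{r-1}$ and $\varepsilon^{-2(r-1)/r}$, respectively.
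\end{corollary}

For example, take Laplace kernels and $p\geq\sqrt n$. A floor of the order of the sampling error $n^{-1/2}$ then costs of the order of $\sqrt n$ terms per observation, or $n^{1-1/r}$ terms if equivariance is kept.

\section{Discussion}\label{sec:discussion}

The results leave three questions open. Firstly, the proof of Lemma~\ref{lem:split} gives neither an explicit value of $K_k$ nor an algorithm. Theorem~\ref{theo:upper} therefore shows that Theorem~\ref{theo:lower} cannot be improved in order, but it is not a practical proposal. The rule of Theorem~\ref{theo:equi}~b) needs only the SVD and fixed integration formulas on spheres.

Secondly, our bounds concern the operator $H_1$ and the worst case over distributions. They are compatible with good behavior on data for which near ties are rare. It would be useful to have sharp bounds in terms of the probability of a near tie, as well as bounds for individual eigenfunctions.

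Thirdly, for $r\geq3$ we have identified the optimal risk when $\delta$ is very small and when $p$ is large compared with $N$ and $1/\delta$. The transition between the two regimes is unknown, as are the best constants in the Gaussian exponents.

\appendix

\section{Proofs of theoretical results}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
For $X_0\in\mathcal{M}^\circ$ and $t\in(0,1)$, let $X=\xi X_0$, where $\xi=1$ with probability $\theta$ and $\xi=t$ otherwise. As $t\to0$ we have $U(tX_0)\to0$, and so
\begin{align*}
H_1\to\theta(1-\theta)G(X_0).
\end{align*}
Let $\tilde X_0\in\mathcal{M}^\circ$ be within $\delta$ of $X_0$ and take $\theta=1/2$. The observation $Y=\xi X_0$ is admissible both for $X=\xi X_0$ and for $X=\xi\tilde X_0$. The triangle inequality gives $R_n(\delta)\geq\|G(X_0)-G(\tilde X_0)\|/8$, and thus $R_n(\delta)\geq\omega(\delta)/8$.

Next let $X_0=xy'$ with unit vectors $x,y$. Its terms satisfy $\sum_jw_j(x'u_j)^q(y'v_j)^q\geq1$, so \eqref{eq:monomial} gives $\|G(X_0)\|\geq a_{1q}a_{2q}$. Take $Y=X$ and the two values $\theta=1/4$ and $\theta=1/4+1/(8\sqrt n)$. The Kullback--Leibler divergence of the second sample from the first is at most $1/12$. For small $t$ the targets differ by at least $cn^{-1/2}$. Le Cam's two-point bound gives $R_n(\delta)\geq cn^{-1/2}$.

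For the upper bound, let $\hat X_i$ be a nearest point to $Y_i$ in a fixed finite $\delta$-net of $\mathcal{M}$, so that $\|\hat X_i-X_i\|_2\leq3\delta$. As $U$ is bounded, the sample versions of $H_1$ computed from the $\hat X_i$ and from the $X_i$ differ by at most $C\Omega(3\delta)$. The latter has expected error at most $Cn^{-1/2}$, because the sample means of the bounded Hilbert space elements $U(X_i)$ and $G(X_i)$ have variances at most $C/n$.
\end{proof}

The lower bounds rest on two auxiliary lemmas. We use the following consequence of Bernstein's inequality: a polynomial of degree at most $t$ that is bounded by one on the ball of radius two is $t$-Lipschitz on the unit ball. To see this, apply the inequality at the midpoint of each segment of length two centered in the unit ball.

\begin{lemma}\label{lem:poly}
Let $A\in\mathbb{R}^{p_1\times k}$, $k\leq r$, have orthonormal columns. Let $F$ be a polynomial on $\mathbb{R}^k$ of degree at most $t\geq1$, with $F(-z)=(-1)^qF(z)$ and $|F(z)|\leq1$ for $\|z\|\leq2$. Then, for every $\theta\in(0,1]$ and every signed measure $\nu$ supported on at most $2N$ points of $\mathbb{S}^{p_1-1}$,
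\begin{align*}
\left|\int F(A'u)\,d\nu(u)\right|\leq\Gamma\left\|\int\phi_1\,d\nu\right\|+\theta|\nu|,
\end{align*}
where $\Gamma=(1+t)^{Ct}$ for Gaussian kernels and $\Gamma=C(Nt/\theta)^{1/2}$ for Laplace kernels.
\end{lemma}

\begin{proof}
In the Gaussian case, expand $F$ in products of Chebyshev polynomials on the cube $[-k^{-1/2},k^{-1/2}]^k$. There are at most $(t+1)^k$ products, each with a coefficient of modulus at most $2^k$. The absolute monomial coefficients of each product sum to at most $(3\sqrt k)^t$. Hence those of $F$ sum to at most $C^t$. All monomials of $F$ have degrees of parity $q$. By \eqref{eq:monomial}, $F(A'u)$ agrees on the sphere with an element of $\mathcal{H}_1$ of norm at most $C^t\sqrt{t!}$, which proves the claim.

In the Laplace case, let $\check\nu$ be the reflection of $\nu$ in the origin and put $\nu_0:=\{\nu+(-1)^q\check\nu\}/2$. This measure has at most $4N$ atoms, satisfies $|\nu_0|\leq|\nu|$ and gives $F(A'u)$ the same integral as $\nu$. Moreover,
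\begin{align}\label{eq:energy}
\iint e^{-\gamma_1\|u-v\|}\,d\nu_0(u)\,d\nu_0(v)=\frac12\left\|\int\phi_1\,d\nu\right\|^2.
\end{align}
Let $\psi_u\in L^2(\mathbb{R}^{p_1})$ be the square root of the normal density with mean $u$ and covariance $\tau^2I$. Then $\langle\psi_u,\psi_v\rangle=\exp\{-\|u-v\|^2/(8\tau^2)\}$. The operator $S_\tau:=\int\psi_u\otimes\psi_u\,d\nu_0(u)$ has rank at most $4N$, and
\begin{align*}
\|S_\tau\|^2=\iint e^{-\|u-v\|^2/(4\tau^2)}\,d\nu_0(u)\,d\nu_0(v).
\end{align*}
By \eqref{eq:mixture} and \eqref{eq:energy}, $\int_0^1\|S_\tau\|^2d\tau\leq C\|\int\phi_1\,d\nu\|^2$. So there is a $\tau\leq\theta/(t\sqrt k)$ with $\|S_\tau\|\leq C(t/\theta)^{1/2}\|\int\phi_1\,d\nu\|$.

Let $\tilde F(x)$ be the value of $F$ at the point of the unit ball nearest to $A'x$. It is bounded by one and is $t$-Lipschitz as a function of $A'x$. Consequently, for unit $u$,
\begin{align*}
|\langle\psi_u,\tilde F\psi_u\rangle-F(A'u)|\leq t\tau\sqrt k\leq\theta.
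\end{align*}
Viewing $\tilde F$ as a multiplication operator, we also have
\begin{align*}
\left|\int\langle\psi_u,\tilde F\psi_u\rangle\,d\nu_0(u)\right|=|\mathrm{tr}(\tilde FS_\tau)|\leq\|S_\tau\|_*\leq\sqrt{4N}\,\|S_\tau\|.
\end{align*}
The last two displays complete the proof.
\end{proof}

Fix now a rule and $k\in\{2,r\}$. Let $s$ be the least integer with $\binom{s+k-1}{k-1}\geq2N$. Then $1\leq s\leq CN^{1/(k-1)}$, and $s=2N-1$ if $k=2$. Let $\mathcal{P}$ be the space of homogeneous polynomials of degree $2s$ on $\mathbb{R}^k$ with mean zero on $\mathbb{S}^{k-1}$, equipped with the supremum norm on that sphere. Its dimension is at most $CN$. We write $\|\cdot\|$ also for the norm of its dual $\mathcal{P}^*$, on which $g\in SO(k)$ acts isometrically by $(g\Lambda)(f):=\Lambda(f\circ g')$.

Let $\mathcal{V}$ be the set of $p\times k$ matrices with orthonormal columns. We regard $\mathbb{R}^p$ as a subspace of both $\mathbb{R}^{p_1}$ and $\mathbb{R}^{p_2}$, so that $AA'\in\mathcal{M}$ for $A\in\mathcal{V}$. Finally, put $b:=a_{2q}/8$.

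\begin{lemma}\label{lem:test}
There are $\Lambda_{A,X}\in\mathcal{P}^*$, for $A\in\mathcal{V}$ and $X\in\mathcal{M}$, with the following properties.
\begin{itemize}
\item[a)] $\Lambda_{Ag,X}=g\Lambda_{A,X}$, $\|\Lambda_{A,X}\|\leq C$ and $\|\Lambda_{A,X}-\Lambda_{\tilde A,X}\|\leq Cs\|A-\tilde A\|$.
\item[b)] If $\|X-AA'\|_2\leq1/2$, then $\|\Lambda_{A,X}\|\geq b$, and $\|\Lambda_{A,X}-g\Lambda_{A,X}\|\geq b$ for some $g\in SO(k)$.
\item[c)] If $X,\tilde X\in\mathcal{M}^\circ$ and $\|X-\tilde X\|_2\leq\delta$, then
\begin{align*}
\|\Lambda_{A,X}-\Lambda_{A,\tilde X}\|\leq\frac b4+\frac{C\omega(\delta)}{e_{k-1}(CN)}.
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
We first construct a polynomial cut-off. For an integer $m\geq s$, let
\begin{align*}
\rho(z):=\sum_{i=s}^m\binom miy^i(1-y)^{m-i},\qquad y:=\|z\|^2/4.
\end{align*}
For $\|z\|\leq2$, the number $1-\rho(z)$ is the probability that the $s$th smallest of $m$ independent uniform variables on $[0,1]$ exceeds $y$. This order statistic has mean $s/(m+1)$, so Markov's inequality gives $y\{1-\rho(z)\}\leq s/m$. Therefore
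\begin{align}\label{eq:cutoff}
0\leq\rho(z)\leq1,\qquad\|z\|\{1-\rho(z)\}\leq\theta_0:=2\sqrt{s/m}.
\end{align}
For a homogeneous $f$ of degree $2s$, put $f^\sharp(z):=\rho(z)\|z\|^{-2s}f(z)$. This is an even polynomial of degree at most $2m$ and is divisible by $f$. On the ball of radius two it is bounded by the supremum of $|f|$ on the unit sphere.

Given the terms $w_ju_jv_j'$ of $X$, let $z_j:=A'u_j$ and define
\begin{align}\label{eq:lambda}
\Lambda_{A,X}(f):=\sum_j\beta_jf^\sharp(z_j),\qquad\beta_j:=w_j\sum_iw_i(z_i'z_j)^q\kappa_2(v_i,v_j).
\end{align}
This does not depend on the joint signs of the pairs $(u_j,v_j)$.

We begin with b). The hypothesis implies that $A'X=\sum_jw_jz_jv_j'$ has spectral norm at least $1/2$. If $q=1$, the power series of $\kappa_2$ gives
\begin{align*}
\sum_j\beta_j=\sum_la_{2l}\Big\|\sum_jw_jz_j\otimes v_j^{\otimes l}\Big\|^2\geq a_{21}\|A'X\|^2\geq2b.
\end{align*}
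As $|\beta_j|\leq2Bw_j\|z_j\|$, it follows from \eqref{eq:cutoff} that $\sum_j\beta_j\rho(z_j)\geq2b-2B^2\theta_0$. If $q=0$, then $\kappa_2\geq a_{20}$ on the sphere and $\sum_jw_j\geq\sum_jw_j\|z_j\|\geq1/2$. Hence $\beta_j\geq a_{20}w_j/2$. Since $\rho(z_j)\geq\max\{0,\|z_j\|-\theta_0\}$, we get $\sum_j\beta_j\rho(z_j)\geq2b-a_{20}B\theta_0/2$. We take $m$ to be a sufficiently large constant multiple of $s$, so that in both cases
\begin{align}\label{eq:mass}
\sum_j\beta_j\rho(z_j)\geq b.
\end{align}

Equip the homogeneous polynomials of degree $s$ with the inner product of the uniform distribution on $\mathbb{S}^{k-1}$. Their dimension is $D\geq2N$, and those vanishing at all the $z_j$ form a subspace of dimension $D_0\geq D/2$. Let $f_0$ be the average of the squares of an orthonormal basis of this subspace. It has mean one and vanishes at all the $z_j$. By rotation invariance, the squares of an orthonormal basis of the full space sum to $D$ on the sphere. Thus $0\leq f_0\leq D/D_0\leq2$ there.

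It follows that $f:=\|z\|^{2s}-f_0$ belongs to the unit ball of $\mathcal{P}$, and \eqref{eq:mass} gives $\Lambda_{A,X}(f)\geq b$. The Haar average of $f\circ g'$ over $SO(k)$ is zero, so $(g\Lambda_{A,X})(f)\leq0$ for some $g$. This proves b).

The first two claims in a) are immediate from \eqref{eq:lambda} and $\sum_j|\beta_j|\leq2B^2$. Replacing $A$ by $\tilde A$ moves $z_j$ by at most $\|A-\tilde A\|$ and $\beta_j$ by at most $4Bw_j\|A-\tilde A\|$. For $f$ in the unit ball of $\mathcal{P}$, the polynomial $f^\sharp$ is $2m$-Lipschitz on the unit ball, and the third claim follows.

For c), let $\ell_a$ run over the $k$ coordinate functions if $q=1$, and be the single constant function one if $q=0$. Let $\nu_{a,X}$ place the mass $w_j\sum_iw_i\ell_a(z_i)\kappa_2(v_i,v_j)$ at $u_j$. Then $|\nu_{a,X}|\leq2B^2$ and
\begin{align*}
\Lambda_{A,X}(f)=\sum_a\int(\ell_af^\sharp)(A'u)\,d\nu_{a,X}(u),\qquad\int\phi_1\,d\nu_{a,X}=G(X)\hat\ell_a,
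\end{align*}
where $\hat\ell_a\in\mathcal{H}_1$ agrees with $\ell_a(A'u)$ on the sphere and $\|\hat\ell_a\|\leq a_{1q}^{-1/2}$ by \eqref{eq:monomial}. The measure $\nu:=\nu_{a,X}-\nu_{a,\tilde X}$ therefore has at most $2N$ atoms, $|\nu|\leq4B^2$ and $\|\int\phi_1\,d\nu\|\leq C\omega(\delta)$.

For $f$ in the unit ball of $\mathcal{P}$, apply Lemma~\ref{lem:poly} with $F=\ell_af^\sharp/2$, $t=2m+1$ and $\theta=b/(32kB^2)$. Summing over $a$ bounds the difference in c) by $b/4+C\Gamma\omega(\delta)$. As $t\leq CN^{1/(k-1)}$, we have $\Gamma\leq C/e_{k-1}(CN)$ for both types of kernel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Take $k=2$. By compactness, there are finitely many $X_i\in\mathcal{M}^\circ$ and a continuous partition of unity $\{\chi_i\}$ on $\{AA':A\in\mathcal{V}\}$ such that $\|X_i-AA'\|_2\leq\delta/2$ whenever $\chi_i(AA')>0$. The map
\begin{align*}
\Phi(A):=\sum_i\chi_i(AA')\Lambda_{A,X_i}
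\end{align*}
is continuous and satisfies $\Phi(Ag)=g\Phi(A)$. It is thus a section of the vector bundle over $\mathcal{V}/SO(2)$ associated with $\mathcal{P}^*$.

We show that $\Phi$ has a zero. Sending $A=(x,y)$ to the complex line through $x+\mathrm{i}y$ identifies $\mathcal{V}/SO(2)$ with a smooth quadric in $\mathbb{CP}^{p-1}$. Its hyperplane class $\zeta$ satisfies $\zeta^{p-2}\neq0$ in rational cohomology, since this power evaluates to the degree of the quadric. On the circle, $\mathcal{P}$ is spanned by $\cos(2j\varphi)$ and $\sin(2j\varphi)$, $j=1,\ldots,s$. Our bundle is therefore, up to orientation, the sum of the powers $2,4,\ldots,2s$ of the tautological line bundle. Its Euler class $\pm2^ss!\,\zeta^s$ is non-zero because $s=2N-1\leq p-2$. Hence $\Phi(A)=0$ for some $A$.

The matrices $X_i$ with $\chi_i(AA')>0$ are within $\delta$ of each other. If $X$ is one of them, Lemma~\ref{lem:test} gives
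\begin{align*}
b\leq\|\Lambda_{A,X}\|=\|\Lambda_{A,X}-\Phi(A)\|\leq\frac b4+\frac{C\omega(\delta)}{e_1(CN)}.
\end{align*}
Consequently $\omega(\delta)\geq ce_1(CN)$, and Lemma~\ref{lem:risk} proves the theorem.

As this holds for every $\delta$, the matrices $X_0,\tilde X_0$ in the proof of Lemma~\ref{lem:risk} can be taken arbitrarily close while $\|G(X_0)-G(\tilde X_0)\|\geq ce_1(CN)$. With normal errors of fixed variance and fixed $n$, the total variation distance between the two samples then tends to zero, uniformly in $t$. Adding independent errors also cannot increase the divergence used for the term $n^{-1/2}$. Le Cam's bound thus gives the statement on normal errors in Section~\ref{sec:lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We use three published facts about a compact Lie group $J$.
\begin{enumerate}
\item If the identity component of $J$ is non-abelian, then $J$ acts smoothly on some closed finite-dimensional disk so that no point is fixed by all of $J$ \cite{oliver}.
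\item In a metric $J$-space, each orbit has an invariant open neighborhood that retracts equivariantly onto it \cite[Theorem~II.5.4]{bredon}.
\item If the action is free, the map to the orbit space is a locally trivial principal bundle \cite[Theorem~II.5.8]{bredon}.
\end{enumerate}

Let $\mathcal{N}_K$ be the set of non-negative measures $\nu$ supported on at most $K$ lines and planes of $\mathbb{R}^k$ with $\sum_L\nu(L)P_L=I_k$. We give it the weak topology and the natural action of $O(k)$. Its members have mass at most $k$.

We claim that each closed subgroup $J\subset O(k)$ has an integer $K(J)$ such that every compact metric space $Q$ with a free $J$-action admits a continuous equivariant map to $\mathcal{N}_{K(J)}$. The proof is by induction on the dimension of $J$ and, within a dimension, on its number of components. Every proper closed subgroup of $J$ precedes $J$ in this order.

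If the identity component of $J$ is abelian, it is a possibly trivial torus. Then $\mathbb{R}^k$ is an orthogonal sum of lines and planes invariant under that torus. Give each summand mass one. The resulting measure has a finite $J$-orbit, whose average is a fixed point in some $\mathcal{N}_K$. The constant map to this point proves the claim.

Otherwise, let $\mathbb{D}$ be a disk as in fact 1. By fact 2 and compactness, it is covered by finitely many invariant open sets with equivariant retractions $\pi_i$ onto orbits $Jx_i$. The stabilizer $J_i$ of $x_i$ is a proper closed subgroup. Choose an invariant partition of unity $\{\chi_i\}$ with supports in these open sets. None of these choices depends on $Q$.

There is a continuous equivariant map $F:Q\to\mathbb{D}$. Indeed, such a map is a section of the associated disk bundle over $Q/J$. By fact 3, a section can be built successively over a finite closed trivializing cover using Tietze's extension theorem. Put
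\begin{align*}
Q_i:=F^{-1}(\mathrm{supp}\,\chi_i),\qquad S_i:=\{x\in Q_i:\pi_i(F(x))=x_i\}.
\end{align*}
The set $S_i$ is a compact free $J_i$-space, so by induction there is a continuous $J_i$-equivariant map $\nu_i:S_i\to\mathcal{N}_{K(J_i)}$. Extend it to $Q_i=JS_i$ by $\nu_i(gx):=g\nu_i(x)$. This is well defined, because $gx=\tilde g\tilde x$ with $x,\tilde x\in S_i$ implies $g^{-1}\tilde g\in J_i$. It is continuous, because $J\times S_i\to Q_i$ is a continuous surjection of compact metric spaces and hence a quotient map. Now
\begin{align*}
\nu(x):=\sum_i\chi_i(F(x))\nu_i(x),
\end{align*}
with the $i$th summand zero outside $Q_i$, is continuous and equivariant. The claim follows with $K(J):=\sum_iK(J_i)$.

Finally, take $J=O(k)$ and let $Q$ be the set of $p_1\times k$ matrices with orthonormal columns, on which $g$ acts by $A\mapsto Ag'$. If $A$ spans $E$, define $\nu_E$ as the image of $\nu(A)$ under $L\mapsto AL$. By equivariance, this does not depend on the choice of $A$. It has the required properties with $K_k:=K(O(k))$.
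\end{proof}

The upper bounds need standard integration formulas, which we derive for completeness. Let $\lambda$ be the uniform distribution on $\mathbb{S}^{k-1}$, put $h:=h_1h_2$, and define for a probability measure $\mu$ on that sphere
\begin{align*}
\Delta(\mu)^2:=\iint h(x'y)\,d(\mu-\lambda)(x)\,d(\mu-\lambda)(y).
\end{align*}
For any linear isometries $A_i:\mathbb{R}^k\to\mathbb{R}^{p_i}$ we have
\begin{align}\label{eq:delta}
\Delta(\mu)=\left\|\int\phi_1(A_1x)\otimes\phi_2(A_2x)\,d(\mu-\lambda)(x)\right\|.
\end{align}

\begin{lemma}\label{lem:cubature}
For $2\leq k\leq r$ and $M\geq1$ there is a probability measure $\mu_k$ supported on at most $CM$ points of $\mathbb{S}^{k-1}$, invariant under signed permutations of the coordinates, such that $k\int xx'\,d\mu_k=I_k$ and $\Delta(\mu_k)\leq Ce_{k-1}(cM)$.
\end{lemma}

\begin{proof}
In the Gaussian case, let $t:=\lceil M^{1/(k-1)}\rceil$. The polynomials of degree at most $t$ span a space of dimension at most $CM$ on the sphere. By Carath\'eodory's theorem, some probability measure $\mu$ with at most $CM$ atoms integrates them exactly. The $l$th Taylor coefficient of $h$ is at most $C^{l+1}/l!$, and so
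\begin{align*}
\Delta(\mu)^2\leq4\sum_{l>t}C^{l+1}/l!\leq Ce_{k-1}(cM)^2.
\end{align*}

In the Laplace case, take the Voronoi cells of a maximal $M^{-1/(k-1)}$-separated set. There are at most $CM$ cells, each of measure at most $C/M$ and diameter at most $CM^{-1/(k-1)}$. Choose a uniform point in each cell independently and give it the measure of the cell. The squared distance between the values of the integrand in \eqref{eq:delta} at $x$ and $y$ is $2\{h(1)-h(x'y)\}\leq C\|x-y\|$. Adding the variances gives $\mathrm{E}\Delta(\mu)^2\leq CM^{-1-1/(k-1)}$, so some choice satisfies the bound.

In both cases, average $\mu$ over the signed permutations. This multiplies the number of atoms by at most $2^kk!$. It does not increase $\Delta$, which is convex and orthogonally invariant, and it makes the second moment equal to $I_k/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
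For $N$ below any fixed constant we use the SVD, as $R_n(\delta)\leq C$ always. For larger $N$, take $M=cN\geq1$ in Lemma~\ref{lem:cubature}. In \eqref{eq:rule}, let $\mu_L$ be uniform on the two unit vectors of $L$ if $L$ is a line. If $L$ is a plane, let it be the image of $\mu_2$ under a Borel choice of orthonormal basis of $L$.

As $W_k'$ is an isometry on $E_k$, the vectors $W_k'u$ have unit length. Taking traces in Lemma~\ref{lem:split} shows that the total weight is $\sum_kk(\sigma_k-\sigma_{k+1})=\|X\|_*\leq B\|X\|_2$. The number of terms is at most $CM$, which is at most $N-r$ for a suitable $c$ and all large $N$. Let $U_1$ be the representation given by this rule.

Let $\bar U$ be obtained by replacing each $\mu_L$ with the uniform distribution $\lambda_L$ on the unit sphere of $L$. That is,
\begin{align*}
\bar U(X)&=\sum_{k=1}^r(\sigma_k-\sigma_{k+1})\int\Psi(L,W_k)\,d\nu_{E_k}(L),\\
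\Psi(L,W)&:=\dim(L)\int\phi_1(u)\otimes\phi_2(W'u)\,d\lambda_L(u).
\end{align*}
The map $\Psi$ is bounded and jointly continuous. By Lemma~\ref{lem:split}, the $k$th summand is continuous where $\sigma_k>\sigma_{k+1}$, and it tends to zero with $\sigma_k-\sigma_{k+1}$. Hence $\bar U$ is continuous on $\mathcal{M}$. By \eqref{eq:delta},
\begin{align*}
\|U_1(X)-\bar U(X)\|\leq r\Delta(\mu_2)\leq Ce_1(cN).
\end{align*}

Let $\chi(X)\in[0,1]$ be a continuous function of $\min_{k<r}(\sigma_k-\sigma_{k+1})$ that is zero below $\eta/2$ and one from $\eta$ on. Our final rule consists of the SVD terms multiplied by $\chi$ and the terms of \eqref{eq:rule} multiplied by $1-\chi$, with zero terms omitted. It has at most $N$ terms and total weight $\|X\|_*$.

The SVD representation $U_0$ is continuous where all these gaps are positive. This includes the points with $\sigma_r=0$, where its last term tends to zero. Thus $V:=\chi U_0+(1-\chi)\bar U$ is continuous on the compact set $\mathcal{M}$, and the final representation is uniformly within $Ce_1(cN)$ of $V$. By the uniform continuity of $V$, there is a $\delta_0>0$ with $\Omega(3\delta_0)\leq Ce_1(cN)$. Lemma~\ref{lem:risk} completes the proof.
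\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:equi}]
For a), take $k=r$ in Lemma~\ref{lem:test}. Fix a diagonal $r\times r$ matrix $D$ with distinct entries in $[1-\delta/2,1]$ and put $X_A:=ADA'\in\mathcal{M}^\circ$. Each $AA'-X_A$ is positive semi-definite on $\mathbb{R}^p$ with spectral norm at most $\delta/2$, and hence
\begin{align}\label{eq:near}
\|X_A-X_{\tilde A}\|_2\leq\|AA'-\tilde A\tilde A'\|_2+\delta/2.
\end{align}
By Lemmas~\ref{lem:risk} and \ref{lem:test}~c), it suffices to find $A$ and $X,\tilde X\in\mathcal{M}^\circ$ with
\begin{align}\label{eq:goal}
\|X-\tilde X\|_2\leq\delta\quad\mbox{and}\quad\|\Lambda_{A,X}-\Lambda_{A,\tilde X}\|\geq b/2.
\end{align}

Assume first that the rule is equivariant. Take any $A$, let $X=X_A$ and let $g$ be given by Lemma~\ref{lem:test}~b). Let $\tilde X:=X_{Ag'}$. It is obtained from $X$ by applying on both sides the orthogonal map $O=Ag'A'+I-AA'$. Since $A'O=g'A'$, equivariance and \eqref{eq:lambda} give $\Lambda_{A,\tilde X}=g\Lambda_{A,X}$. Together with \eqref{eq:near}, this proves \eqref{eq:goal}.

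Assume next that the rule is arbitrary and that $p$ is as large as stated. We use concentration of the invariant probability measure on $\mathcal{V}$ \cite{gm}: for $p>r$, the Frobenius $\xi$-neighborhood of a Borel set of measure at least $1/2$ has measure at least $1-2e^{-cp\xi^2}$. In particular, two sets of measure at least $e^{-CN}$ are at distance at most $C\sqrt{N/p}$.

The functionals $\Lambda_A:=\Lambda_{A,X_A}$ lie in a ball of radius $C$ in a normed space of dimension at most $CN$. Cover this ball by at most $e^{CN}$ sets of diameter at most $b/8$. The preimage $S\subset\mathcal{V}$ of one of them has a closure of measure at least $e^{-CN}$. Apply Lemma~\ref{lem:test}~b) at one point of $S$ to obtain $g$. As $g$ acts isometrically,
\begin{align*}
\|\Lambda_{A_1}-g\Lambda_{A_2}\|\geq3b/4\quad\mbox{for all }A_1,A_2\in S.
\end{align*}
The closures of $S$ and $Sg$ have the same measure, so we can choose $A_1,A_2\in S$ with $\xi:=\|A_1-A_2g\|\leq C\sqrt{N/p}$. Lemma~\ref{lem:test}~a) and \eqref{eq:near} now give
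\begin{align*}
\|\Lambda_{A_1,X_{A_1}}-\Lambda_{A_1,X_{A_2}}\|\geq3b/4-Cs\xi,\qquad\|X_{A_1}-X_{A_2}\|_2\leq2\xi+\delta/2.
\end{align*}
Since $s\leq CN^{1/(r-1)}$, the condition on $p$ ensures that $Cs\xi\leq b/4$ and $\xi\leq\delta/4$. This proves \eqref{eq:goal}.

For b), repeat the proof of Theorem~\ref{theo:upper} with $\nu_E$ replaced by the unit mass at $E$. For $k\geq2$, take $\mu_{E_k}$ to be the image of $\mu_k$ under the matrix $(u_1,\ldots,u_k)$ of singular vectors. On $\mathcal{M}^\circ$ these vectors are unique up to signs, which do not affect this image. The rule is therefore equivariant. As $e_{k-1}\leq2e_{r-1}$ for $2\leq k\leq r$, its representation is within $Ce_{r-1}(cN)$ of the corresponding continuous map $V$.

The distance $\|V(X)-V(\tilde X)\|$ is unchanged when the same orthogonal transformations are applied to $X$ and $\tilde X$, and when both are padded with zeros. Any two members of $\mathcal{M}$ can be moved simultaneously into a block with at most $2r$ rows and columns. The modulus of continuity of $V$ is thus at most its modulus for $p_1=p_2=2r$, and $\delta_0$ can be chosen independently of the dimensions.
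\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:terms}]
We first give a $p$-term rule with floor zero. By symmetry, assume $p=p_1$. The matrices $S:=\sum_j\sigma_j^{1/2}u_ju_j'$ and $T:=\sum_j\sigma_j^{1/2}v_ju_j'$ are continuous functions of $X$, by the same summation as in \eqref{eq:layers}. Denoting their columns by $S_i,T_i$, we have
\begin{align*}
X=\sum_{i=1}^pS_iT_i',\qquad\sum_{i=1}^p\|S_i\|\|T_i\|=\|X\|_*.
\end{align*}
The map $wuv'\mapsto w\{\phi_1(u)\otimes\phi_2(v)\}$ is continuous on the matrices of rank at most one. Hence $U$ is continuous, and the floor is zero by Lemma~\ref{lem:risk}.

If an $N$-term rule has floor at most $\varepsilon$, then either $N\geq p/2$ or, by Theorem~\ref{theo:lower}, $ce_1(CN)\leq\varepsilon$. Conversely, such a rule exists if $N\geq p$ or, by Theorem~\ref{theo:upper}, if $Ce_1(cN)\leq\varepsilon$. For equivariant rules, Theorem~\ref{theo:equi} gives the necessary condition $ce_{r-1}(CN)\leq\varepsilon$ and the sufficient condition $Ce_{r-1}(cN)\leq\varepsilon$. Solving these inequalities for $N$ proves the claim.
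\end{proof}

\end{document}
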